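\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\LL{\mathcal{L}}
\def\m{\mathfrak{m}}
\def\eps{\varepsilon}
\def\Leb{\operatorname{Leb}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textbf{Step #1}}: #2\par\noindent}

\begin{document}

\title{The Two-Thirds Law for Infinite Horizon BSDEs\\ with Oblique Reflection and Small Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the loss caused by small switching costs $\eps g_{ij}$ in infinite horizon BSDEs with oblique reflection, for bounded data and a discount rate above the Lipschitz constant in $y$. To leading order it is $\eps^{2/3}$ times an integral against the local time of ties between the best modes. The number of modes is arbitrary and no Markov structure is used. Along the cost-free solution, we assume that the generator is differentiable and that the reward differences are regular It\^o processes, each either transversal to zero or four times differentiable in a stochastic sense. In particular, for $C^4_b$ rewards of a diffusion with $C^3_b$ coefficients, the law holds at every discount rate with no ellipticity or transversality condition. It can fail for a reward that belongs to $C^{3,\alpha}_b$ for all $\alpha<1$.
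\end{abstract}

\section{Introduction}

Our subject is a system of reflected backward stochastic differential equations (RBSDEs) on $[0,\infty)$ whose switching costs are small. For $i\in\I:=\{1,\dots,m\}$, $\eps\in(0,1]$ and $0\le t\le T<\infty$, it reads
\begin{equation}\label{rbsde}
\begin{cases}
Y^i_t=Y^i_T+\int_t^T\big(f_i(s,Y_s,Z^i_s)-rY^i_s\big)ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s,\\[2pt]
Y^i_t\ge\max_{j\ne i}(Y^j_t-\eps g_{ij}),\\[2pt]
\int_0^\infty\{Y^i_s-\max_{j\ne i}(Y^j_s-\eps g_{ij})\}\,dK^i_s=0,
\end{cases}
\end{equation}
where $Y=(Y^1,\dots,Y^m)$ is required to be bounded.

On a finite horizon such systems were introduced by Hamad\`ene and Jeanblanc \cite{HJ} and solved in \cite{HT,HZ,CEK}. El Asri and Ourkiya \cite{EO}, our starting point, consider the infinite horizon, and \cite{EFO} treats the associated variational inequalities. When $f_i=\phi_i(X_t)$ for a diffusion $X$, $Y^i_0$ is the value of the classical switching problem
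\begin{equation}\label{value}
v^\eps_i=\sup_{a:\,a_{0-}=i}\E\Big[\int_0^\infty e^{-rt}\phi_{a_t}(X_t)\,dt-\eps\sum_{t\ge0}e^{-rt}g_{a_{t-}a_t}\Big].
\end{equation}
These works address solvability. We ask how much value the switching costs destroy.

As $\eps\to0$, switching systems collapse to a scalar Bellman equation (Evans and Friedman \cite{EF}). Barles and Jakobsen \cite{BJ} bound the error by $C\eps^{1/3}$ for Lipschitz data, in a setting where the volatility may depend on the mode. In explicit models with two modes and one factor, Dixit \cite{D} found that the hysteresis band has width of order $\eps^{1/3}$; see also \cite{LDPB}. A loss of order $\eps^{2/3}$ is familiar for proportional transaction costs \cite{Ro,ST,CRT}. There the frictionless control is a diffusion, and the loss accrues against $dt$. Here the frictionless control jumps, and the loss accrues at the times when the best modes tie. Several modes may tie at once, and the noise separating two modes may vanish at a tie.

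Our main result, Theorem \ref{main}, is the expansion
\begin{equation}\label{law}
Y^i_0=\bar Y_0-\eps^{2/3}\,\E\int_0^\infty\bar\Gamma_t\,\Lambda(J_t,\sigma_t)\,dL_t+o(\eps^{2/3}),
\end{equation}
under the boundedness and regularity assumptions [H1]--[H5] below. Here $\bar Y$ is the cost-free value and $\bar\Gamma$ is its adjoint process, equal to $e^{-rt}$ in \eqref{value}. The set $J_t$ consists of the best modes, $L$ is the local time of their ties, and $\sigma^i$ is the volatility of the $i$-th reward. The function $\Lambda$ is the value of a Brownian switching problem. For a tie between two modes with different volatilities,
\begin{equation}\label{explicit}
\Lambda=\Big(\frac{3\,(g_{ij}+g_{ji})}{4\,|\sigma^i-\sigma^j|}\Big)^{2/3}.
\end{equation}

For problem \eqref{value}, four bounded derivatives of the rewards and three of the coefficients of $X$ are enough. The diffusion may be degenerate, and nothing is assumed about the sets $\{\phi_i=\phi_j\}$. This holds although \eqref{explicit} blows up at degenerate ties. The order four is optimal (Proposition \ref{sharp}). We know of no earlier expansion of this kind for switching beyond explicit models. There are two limitations. The mode does not act on the volatility of the underlying factor. Also, when the generators depend on $(y,z)$ in different ways, our assumptions bear on the cost-free solution.

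We freeze the data on short time windows, as Cai, Rosenbaum and Tankov \cite{CRT} do for tracking problems. Degenerate ties are handled by a stopping time decomposition at a scale read off from the stochastic Taylor coefficients. This adapts an idea of Fefferman and Phong \cite{FP}; related deterministic estimates are in \cite{GG}.

Section 2 contains the assumptions and the solvability of \eqref{rbsde}. Section 3 treats the switching problem with given rewards. Section 4 proves the main result and its consequences.

\section{Notations and Assumptions}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)$. We write $\E_\tau=\E[\,\cdot\,|\F_\tau]$, $\mathbf 1=(1,\dots,1)$ and
\[
\delta:=\eps^{1/3}.
\]
Constants $C$ do not depend on $\eps$. In a solution of \eqref{rbsde}, $Y$ is bounded, continuous and adapted, $Z$ is progressive and square integrable on bounded intervals, and $K$ is continuous, adapted and nondecreasing with $K_0=0$.

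\begin{itemize}
\item[\textbf{[H1]}] The $f_i$ are progressive, the $f_i(\cdot,0,0)$ are bounded, and for constants $u_1,u_2$,
\[
|f_i(t,y,z)-f_i(t,y',z')|\le u_1|y-y'|_\infty+u_2|z-z'|,\qquad \kappa:=r-u_1>0.
\]
\item[\textbf{[H2]}] $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{il}\le g_{ij}+g_{jl}$. We put $\bar g=\max g_{ij}$.
\end{itemize}

For real $y$ let $F_i(t,y,z)=f_i(t,y\mathbf 1,z)$. The cost-free equation
\[
d\bar Y_t=\big(r\bar Y_t-\max_iF_i(t,\bar Y_t,\bar Z_t)\big)dt+\bar Z_t\,dB_t
\]
is scalar, and its generator is Lipschitz, strictly monotone in $y$ and bounded at zero. It therefore has a unique solution with $\bar Y$ bounded \cite{BH,Roy}. Define the relative rewards, the regrets and the set of best modes by
\[
R^i_t=F_i(t,\bar Y_t,\bar Z_t)-F_1(t,\bar Y_t,\bar Z_t),\qquad \ell^i_t=\max_jR^j_t-R^i_t,\qquad J_t=\{i:\ell^i_t=0\}.
\]
\begin{itemize}
\item[\textbf{[H3]}] After modification on a $dt\otimes d\P$-null set, $dR^i=b^idt+\sigma^i\,dB$ with $R,b,\sigma$ bounded and $\sigma$ continuous. As $h\to0$, $\E_\tau\sup_{s\le h}|\sigma_{\tau+s}-\sigma_\tau|^2\to0$ uniformly in $\omega$ and in the finite stopping time $\tau$.
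\end{itemize}

The \emph{coefficients} of a real process $S$, and their \emph{weights} $w$, are defined recursively. The process $S$ itself has weight $0$. If a coefficient $U$ with $w(U)\le2$ is an It\^o process, the components of its volatility $\sigma^U$ are coefficients of weight $w(U)+1$, and its drift is a coefficient of weight $w(U)+2$. We say that $S$ is \emph{of class $\mathcal C^4$}, with constant $M\ge1$, if the coefficients of weight at most $2$ are It\^o processes, all coefficients are bounded by $M$, and those of weight $3$ are continuous with
\begin{equation}\label{mod}
\E_\tau\sup_{s\le h}|U_{\tau+s}-U_\tau|^2\le M^2h\qquad\text{for all }\tau,h.
\end{equation}
By It\^o's formula this holds for $S=\phi(X)$ if $\phi\in C^4_b$ and $X$ is a diffusion with $C^3_b$ coefficients.

\begin{itemize}
\item[\textbf{[H4]}] For each $i\ne j$, the process $S=R^i-R^j$ is of class $\mathcal C^4$ or is \emph{transversal}, meaning that $|S|+|\sigma^S|\ge c$ for a constant $c>0$.
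\item[\textbf{[H5]}] There are progressive $\alpha,\beta$ such that, for a.e.\ $(t,\omega)$ and all $i\in J_t$, the function $F_i(t,\cdot,\cdot)$ is $C^1$ near $(\bar Y_t,\bar Z_t)$ and has gradient $(\alpha_t,\beta_t)$ at that point.
\end{itemize}

The adjoint process solves $d\bar\Gamma=\bar\Gamma((\alpha-r)dt+\beta\,dB)$, $\bar\Gamma_0=1$. With the leader $\iota_t=\min J_t$, the \emph{local time of ties} $L$ is defined by
\begin{equation}\label{L}
\max_iR^i_t=\max_iR^i_0+\int_0^tb^{\iota_s}_s\,ds+\int_0^t\sigma^{\iota_s}_s\,dB_s+L_t.
\end{equation}
It is continuous and nondecreasing. To see this, apply It\^o's formula to the convex function $\eta^2\log\sum_i\exp((x^i-i\eta)/\eta^2)$ and let $\eta\downarrow0$. It grows only when $|J_t|\ge2$. On $\{J_t=\{i,j\}\}$, $i<j$, it grows as half the local time of $R^j-R^i$ at zero.

A \emph{strategy} is an adapted c\`adl\`ag $\I$-valued process $a$ with a given initial mode $a_{0-}$. Its cumulated cost and its \emph{loss} are
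\[
G^a_t=\sum_{0\le s\le t}g_{a_{s-}a_s},\qquad A^a_t=\int_0^t\ell^{a_s}_s\,ds+\eps G^a_t.
\]
We write $Y^a_t=Y^{a_t}_t$, and similarly for other processes indexed by $\I$.

\begin{lemma}\label{along}
Assume {\rm[H2]} and let $(Y,Z,K)$ satisfy \eqref{rbsde}. For every strategy $a$ there is a nondecreasing process $\tilde K$ such that
\begin{equation}\label{Ya}
dY^a_t=\big(rY^a_t-f_{a_t}(t,Y_t,Z^a_t)\big)dt+Z^a_t\,dB_t+\eps\,dG^a_t-d\tilde K_t.
\end{equation}
From any initial time and mode there is a strategy, called optimal, with $\tilde K=0$.
\end{lemma}

\begin{proof}
The first claim follows from $Y^j-Y^i\le\eps g_{ij}$. For the second, stay in mode $i$ until $Y^i$ meets its obstacle. Then move to a mode $j$ with the largest $Y^j$ among those satisfying $Y^i=Y^j-\eps g_{ij}$. By [H2], $Y^j$ is then strictly above its own obstacle. If the switching times accumulated at a finite time, some cycle of modes would occur infinitely often. By continuity of $Y$ its total cost would be zero, which [H2] excludes.
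\end{proof}

\begin{proposition}
Under {\rm[H1]} and {\rm[H2]}, system \eqref{rbsde} has a unique solution.
\end{proposition}

\begin{proof}
We run the fixed point scheme of \cite{CEK,EO} in the supremum norm. Freeze the argument $y$ of $f$ at a bounded progressive process $U$. The $i$-th generator then depends only on $(y^i,z^i)$, so the system on $[0,T]$ with terminal value $0$ has a square integrable solution $Y^T$ \cite{HT,HZ}.

Let $Y,Y'$ solve frozen systems with data $U,U'$. Apply \eqref{Ya} to both along an optimal strategy of one of them, and remove the increment in $z$ by Girsanov's theorem. This gives
\[
|Y_t-Y'_t|_\infty\le e^{-r(T-t)}\|Y_T-Y'_T\|_\infty+\frac{u_1}{r}\|U-U'\|_\infty.
\]
Comparing with the zero process in the same way gives $\|Y^T\|_\infty\le\|f(\cdot,U,0)\|_\infty/r$. So $Y^T$ converges uniformly on bounded intervals as $T\to\infty$. It\^o's formula for the squared differences gives the convergence of $Z^T$, and hence of $K^T$. The limit is the only bounded solution of the frozen system, and $U\mapsto Y$ is a contraction.
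\end{proof}

\section{The Switching Problem with Given Rewards}

Let $\G$ be the set of weights $\Gamma$ with $\Gamma_0=1$ and $d\Gamma=\Gamma((\alpha'-r)dt+\beta'dB)$, where $\alpha',\beta'$ are progressive, $|\alpha'|\le u_1$ and $|\beta'|\le3u_2$. Convergence in $\G$ means locally uniform convergence in probability. Each $\Gamma_t$ is at most $e^{-\kappa t}$ times the density on $\F_t$ of a measure $\Q$ under which $B$ has a drift bounded by $3u_2$. Below, $\Q$ always denotes such a measure.

In this section we assume [H2] and [H3] and study $\E\int_0^\infty\Gamma\,dA^a$.

\subsection{A priori estimate}

Fix $S=R^i-R^j$. A \emph{threshold} is a positive, adapted, right-continuous step process $\vartheta$ with finitely many jumps on bounded intervals. Its \emph{relay} is the $\{\pm1\}$-valued process $\chi$ that starts from the sign of $S_0$ and flips exactly when $\chi_{t-}S_t\le-\vartheta_t$. If $N$ counts the flips, the cost of the relay is the measure
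\[
\mu(dt)=(\chi_tS_t)^-dt+\eps\,dN_t,\qquad\text{and we put}\quad \mu_\gamma=1_{\{|\sigma^S|\le\gamma\}}\,\mu .
\]
If $\vartheta\le\delta$, then $\mu$ is carried by $\{|S|\le\delta\}$.

\begin{proposition}\label{relay}
Under {\rm[H4]} there are thresholds $\vartheta\le\delta$ such that
\begin{equation}\label{rel}
\sup_{\Gamma\in\G}\E\int_0^\infty\Gamma\,d\mu\le C\eps^{2/3},\qquad
\lim_{(\gamma,\eps)\to0}\ \eps^{-2/3}\sup_{\Gamma\in\G}\E\int_0^\infty\Gamma\,d\mu_\gamma=0.
\end{equation}
The construction can be started at any stopping time, and the first bound then holds conditionally. If $S$ is of class $\mathcal C^4$ with constant $M$, then $C\le C'M$ with $C'=C'(d,\kappa,u_2)$.
\end{proposition}

\begin{proof}
We build $\vartheta$ separately on each interval $[n,n+1)$ and sum the estimates with the factors $e^{-\kappa n}$. So it is enough to work on $[0,1)$, uniformly in $\Q$ and in the initial position of the relay. The initial $\sigma$-field may be nontrivial, and the bounds hold conditionally on it.

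Let $U$ be a bounded It\^o process with bounded drift and volatility, stopped before time $1$. For $x\le1$, Tanaka's formula and the upcrossing inequality give
\begin{equation}\label{basic}
\E^\Q\int1_{\{|U|\le x\}}|\sigma^U|^2dt\le Cx,\qquad
\E^\Q\,\#\{\text{crossings of an interval of length }x\}\le C/x.
\end{equation}
The second bound also holds for the maximum norm of a vector of such processes, which is a submartingale plus a Lipschitz process.

\step{1}{The transversal case.}
Take $\vartheta=\delta$. By \eqref{basic} the flips cost at most $C\eps/\delta=C\delta^2$. For $\delta\le c/2$ we have $|\sigma^S|\ge c/2$ on $\{|S|\le\delta\}$. So the running cost is at most $\delta\,\E^\Q\Leb\{|S|\le\delta\}\le C\delta^2$, and $\mu_\gamma=0$ for $\gamma<c/2$. For $\delta>c/2$ the bound on the running cost is trivial.

\step{2}{An induction for the class $\mathcal C^4$.}
Replacing $(S,\eps)$ by $(S/M,\eps/M^3)$, we may assume $M=1$. Let $\zeta\le1$ be a stopping time. Say that $S$ has \emph{type $4$} on $[0,\zeta)$ if its coefficients are bounded by $2$ there and \eqref{mod} holds with $M=1$. It has \emph{type $k\le3$} if, in addition, one fixed coefficient of weight $k$ has modulus at least $1/4$ throughout $[0,\zeta)$.

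We claim that for type $k\le3$ and $\eps\le1$ there is a threshold $\vartheta\le\eps^{1/3}$ such that, for all $\gamma\in(0,\infty]$,
\begin{equation}\label{claim}
\E^\Q\mu_\gamma([0,\zeta))\le C\eps^{2/3}\eta,\qquad \eta:=\big(1\wedge(\gamma+\eps)\big)^{1/24}.
\end{equation}
For $k=0,1$ take $\vartheta=\eps^{1/3}$. If $k=0$ there is at most one flip, and there is no running cost unless $\eps^{1/3}\ge1/4$. So the cost is at most $C\eps$. If $k=1$, then $\mu_\gamma=0$ for $\gamma<1/4$, and Step 1 covers $\gamma\ge1/4$.

\step{3}{Decomposition into cells.}
Let $S$ have type $k\in\{2,3,4\}$, and assume \eqref{claim} for all smaller types. Put
\[
\rho^0_t=1\wedge\max_{w(U)<k}|U_t|^{1/(k-w(U))},\qquad \rho_t=\rho^0_t\vee\eps^{1/(k+2)}.
\]
Let $\tau_0=0$. Given $\tau_n<\zeta$, write $\rho=\rho_{\tau_n}$. Let $\tau_{n+1}$ be the minimum of $\zeta$, $\tau_n+\rho^2$, and the first time at which some coefficient $U$ with $w(U)<k$ has moved by $\frac14\rho^{k-w(U)}$ since $\tau_n$. By continuity, finitely many cells $[\tau_n,\tau_{n+1})$ cover $[0,\zeta)$.

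On a cell we rescale:
\[
S'_s=\rho^{-k}S_{\tau_n+\rho^2s},\qquad \eps'=\eps\rho^{-k-2}\le1,\qquad \gamma'=\gamma\rho^{1-k}.
\]
A coefficient of weight $w$ is multiplied by $\rho^{w-k}$. The constant in \eqref{mod} is multiplied by $\rho^{4-k}$, the Girsanov drift by $\rho$, and the cost by $\rho^{-k-2}$. Thus $S'$ has type $4$ on the rescaled cell. There are two cases.
\begin{itemize}
\item Some coefficient of $S'$ of weight $j<k$ starts with modulus at least $1/2$. Then $S'$ has type $j$, and we take its threshold $\vartheta'$ from \eqref{claim}.
\item Otherwise we call the cell \emph{idle}. Then $\rho=\eps^{1/(k+2)}$, $\eps'=1$ and $|S'|<1$. We take $\vartheta'=1$. There is no flip, and the bound \eqref{claim} holds trivially for $S'$.
\end{itemize}
In both cases $\vartheta:=\rho^k\vartheta'\le\rho^{(2k-2)/3}\eps^{1/3}\le\eps^{1/3}$, and
\[
\E^\Q_{\tau_n}\mu_\gamma([\tau_n,\tau_{n+1}))\le C\eps^{2/3}\rho^2\Phi(\rho),\qquad
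\Phi(\rho):=\rho^{(k-4)/3}\big(1\wedge(\gamma+\eps)\rho^{-6}\big)^{1/24}.
\]
The function $\Phi$ is nonincreasing, $\Phi(\rho)\le C\Phi(2\rho)$, and $\Phi(\rho)\le\eta\rho^{-11/12}$ for $\rho\le1$.

The rescaled coefficients of weight less than $k$ either have bounded drift and volatility on the cell or satisfy \eqref{mod}. Hence there is $c_0>0$ such that $\tau_{n+1}\ge(\tau_n+c_0\rho^2)\wedge\zeta$ with conditional $\Q$-probability at least $1/2$. Since $\rho_t\le2\rho$ on the cell,
\begin{equation}\label{cell}
\E^\Q_{\tau_n}\mu_\gamma([\tau_n,\tau_{n+1}))\le C\eps^{2/3}\,\E^\Q_{\tau_n}\Big[\int_{\tau_n}^{\tau_{n+1}}\Phi(\rho_t)\,dt+\eta1_{\{\tau_{n+1}=\zeta\}}\Big].
\end{equation}

\step{4}{Types $2$ and $3$.}
Summing \eqref{cell}, we obtain \eqref{claim} once $\E^\Q\int_0^\zeta\rho_t^{-11/12}dt\le C$. For this it suffices to show, for small $x$, that
\begin{equation}\label{occ}
\E^\Q\Leb\{t<\zeta:\rho_t\le x\}\le Cx.
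\end{equation}
Suppose that the distinguished coefficient of weight $k$ is a volatility component of a coefficient $U$ of weight $k-1$. Then $\rho_t\le x$ implies $|U_t|\le x$, and \eqref{occ} follows from \eqref{basic}.

Otherwise it is the drift of a coefficient $U$ of weight $k-2$. Being continuous, it has constant sign. Now $\rho_t\le x$ implies $|U_t|\le x^2$ and $|\sigma^U_t|_\infty\le x$. Consider the successive intervals that begin when $|\sigma^U|_\infty\le x$ and end when $|\sigma^U|_\infty=2x$. The components of $\sigma^U$ have weight at most $2$, so by \eqref{basic} the expected number of these intervals is at most $C/x$.

On each interval, for small $x$, the $\Q$-drift of $U$ has constant sign and modulus at least $1/8$. Apply It\^o's formula to $\Psi(U)$, where $\Psi'(u)=\exp(-|u|/(32dx^2))$. The second order term has modulus at most $\Psi'(U)/16$, and the oscillation of $\Psi$ is $64dx^2$. So in each interval the expected time spent in $\{|U|\le x^2\}$ is at most $Cx^2$. This proves \eqref{occ}.

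\step{5}{Type $4$.}
Now $\Phi\le1$, so summing \eqref{cell} gives the first bound in \eqref{rel}. The cells that are not idle lie in $\{\rho^0>0\}$. On idle cells there is no flip and $|S|\le\eps^{2/3}$. Therefore
\[
\eps^{-2/3}\E^\Q\mu_\gamma([0,1))\le C\eta+C\,\E^\Q\int_0^1\Big(1_{\{\rho^0_t>0\}}\Phi(\rho^0_t)+1_{\{0<|S_t|\le\eps^{2/3}\}}\Big)dt.
\]
The integrand is bounded and tends to zero pointwise as $(\gamma,\eps)\to0$. The densities of the measures $\Q$ are bounded in $L^2$, so the convergence is uniform in $\Q$.
\end{proof}

The relays combine into a strategy, which we call the \emph{tournament}. The relay of $R^i-R^j$, $i<j$, prefers $i$ when it equals $1$, and $j$ otherwise. Put $c^1_t=1$, and let $c^k_t$ be the mode preferred at time $t$ by the relay of the pair $(c^{k-1}_t,k)$. The regret of $c=c^m$ is at most the sum of the errors made in these comparisons, and $c$ jumps only when a relay flips. Thus, on $(0,\infty)$,
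\begin{equation}\label{tour}
dA^{c}\le(1\vee\bar g)\sum_{i<j}d\mu^{ij}.
\end{equation}

\subsection{The Brownian model}

Let $\X$ be the compact space of pairs $(x,\sigma)$, where $x\in[-\infty,0]^m$, $\max x=0$, and $\sigma\in(\R^d)^m$ obeys the bound in [H3]. Let $J(x)=\{i:x^i>-\infty\}$. For nonempty $J\subset\I$, let $o_J$ have coordinates $0$ on $J$ and $-\infty$ elsewhere.

Given a $d$-dimensional Brownian motion $W$, consider the rewards $\Xi^i_s=x^i+\sigma^i\cdot W_s$, and let $\hat L$ be their local time of ties. Put
\[
v_T(x,\sigma)=\inf_a\E\Big[\int_0^T(\max\Xi_s-\Xi^{a_s}_s)\,ds+\sum_{0<s<T}g_{a_{s-}a_s}\Big],\qquad
l_T(x,\sigma)=\E\hat L_T=\E\max\Xi_T.
\]
The infimum is over $J(x)$-valued strategies, and the initial mode is free.

We call $(J,\sigma)$ \emph{aligned} if the affine hull of $\{\sigma^k:k\in J\}$ is a line. We then write $\sigma^k=\sigma^0+p_k\mathbf e$ for $k\in J$, with $|\mathbf e|=1$. We call $(x,\sigma)$ \emph{concurrent} if $(J(x),\sigma)$ is aligned and, for some real $y$, the number $x^k-p_ky$ does not depend on $k\in J(x)$.

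\begin{lemma}\label{model}
For aligned $(J,\sigma)$ there is a constant $\Lambda(J,\sigma)\in[0,\infty)$ such that
\begin{equation}\label{ratio}
|v_T(x,\sigma)-\Lambda(J,\sigma)\,l_T(x,\sigma)|\le3\bar g
\end{equation}
for all $T$ and all concurrent $(x,\sigma)$ with $J(x)=J$.

Let $i,j\in J$ respectively minimize and maximize $p$, and put $\lambda_k=(p_k-p_i)/(p_j-p_i)$. Then $\Lambda(J,\sigma)$ is given by \eqref{explicit} whenever
\begin{equation}\label{cond}
g_{kl}\ge(\lambda_l-\lambda_k)^+g_{ij}+(\lambda_k-\lambda_l)^+g_{ji}\qquad(k,l\in J).
\end{equation}
In particular this is so if $|J|=2$, or if all switches have the same cost.
\end{lemma}

Thus $\Lambda(J,\sigma)=\lim_{T\to\infty}v_T(o_J,\sigma)/l_T(o_J,\sigma)$. We set $\Lambda(J,\sigma)=0$ when $(J,\sigma)$ is not aligned. The function $\Lambda$ is Borel, because $v_T(o_J,\cdot)$ and $l_T(o_J,\cdot)$ are Lipschitz.

\begin{proof}
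Let $s_0=|\sigma^j-\sigma^i|$ and $V=s_0(y+\mathbf e\cdot W)$. Mode $k$ has regret $\lambda_kV^-+(1-\lambda_k)V^+$, and $\hat L$ is half the local time of $V$ at zero.

\step{1}{The band strategy.}
Let $q^3=\frac34(g_{ij}+g_{ji})s_0^2$. Then $\Lambda_0:=q^2/s_0^2$ is the right side of \eqref{explicit}. Define $\psi_j(z)=-(z^-)^3/(3s_0^2)$ for $z\ge-q$, and extend it affinely to a $C^1$ function. Put
\[
\psi_i(z)=\psi_j(-z)+\Lambda_0z+\tfrac12(g_{ij}-g_{ji}),\qquad \psi_k=\lambda_k\psi_j+(1-\lambda_k)\psi_i.
\]
The difference $\psi_i-\psi_j$ increases from $-g_{ji}$ to $g_{ij}$ on $[-q,q]$ and is constant on each side of this interval. The functions $\psi_k(z)+\Lambda_0z^-$ are bounded, and
\[
\tfrac12s_0^2\psi_k''(z)+\lambda_kz^-+(1-\lambda_k)z^+\ge0\quad\text{a.e.},
\]
with equality for $k=j$, $z>-q$ and for $k=i$, $z<q$.

Consider the strategy that uses only $i$ and $j$, moving to $j$ at level $q$ and to $i$ at level $-q$. Its accumulated loss plus $\psi_{a}(V)$ is a martingale. So for $y=0$ its expected loss up to a bounded stopping time $\tau$ is $\Lambda_0\E\hat L_\tau+O(1)$. Under \eqref{cond} we have $\psi_k-\psi_l\le g_{kl}$, and the same sum is a submartingale for every strategy of finite expected loss. In that case $v_T(o_J,\sigma)=\Lambda_0l_T(o_J,\sigma)+O(1)$, which will identify $\Lambda$ once \eqref{ratio} is proved.

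\step{2}{Additivity.}
Split a time interval at a stopping time. The optimal loss on the whole interval is at least the sum of the expected optimal losses on the two pieces. It is at most this sum plus $\bar g$.

Let $\theta_s=\inf\{t:\hat L_t>s\}$, and let $\varphi_z(s)$ be the optimal loss on $[0,\theta_s)$ when $V_0=z$. By Step 1, $\varphi_0$ is finite. It is nondecreasing, and the strong Markov property gives
\[
\varphi_0(s)+\varphi_0(s')\le\varphi_0(s+s')\le\varphi_0(s)+\varphi_0(s')+\bar g.
\]
By Fekete's lemma, $\Lambda s-\bar g\le\varphi_0(s)\le\Lambda s$ for some finite $\Lambda$. Until $V$ first hits zero, one mode has no regret, so $\varphi_0\le\varphi_z\le\varphi_0+\bar g$. Hence $|\varphi_z(s)-\Lambda s|\le\bar g$ for all $z$ and $s$.

Now split $[0,\theta_s)$ at $\tau=T\wedge\theta_s$. The second piece has conditional optimal loss $\varphi_{V_\tau}(s-\hat L_\tau)$. So the optimal loss on $[0,\tau)$ is within $3\bar g$ of $\Lambda\E\hat L_\tau$. The regrets have an integrable supremum on $[0,T]$, and letting $s\to\infty$ gives \eqref{ratio}.
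\end{proof}

\begin{lemma}\label{approx}
Fix $T$. There is a continuous $\tilde v$ on $\X$ with $|\tilde v-v_T|\le2\bar g$. There is also a Borel choice of a strategy for each $(x,\sigma)$, taken from a finite family, whose loss has mean at most $\tilde v(x,\sigma)+6\bar g$ and uniformly bounded second moment.
\end{lemma}

\begin{proof}
Fix a point $(x_0,\sigma_0)$, with $J=J(x_0)$ and value $v_0$. Choose a $J$-valued strategy with a bounded number of switches and expected loss below $v_0+\bar g$. Near $(x_0,\sigma_0)$ its loss has mean below $v_0+2\bar g$ and bounded second moment.

Conversely, take a strategy for a nearby point $(x,\sigma)$ and delete its visits to modes outside $J$. During such a visit stay in the last mode of $J$ used, or in a fixed mode of $J$ if none has been used. By the triangle inequality the switching costs rise by at most $\bar g$. The running loss rises by at most $T\sup_{s\le T}\max_{k\notin J,\,l\in J}(\Xi^k_s-\Xi^l_s)^+$, whose mean tends to zero as $(x,\sigma)\to(x_0,\sigma_0)$. The regrets of the modes in $J$ converge, uniformly on $[0,T]$ and in mean. So $|v_T-v_0|\le2\bar g$ near $(x_0,\sigma_0)$.

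Take a finite cover of $\X$ by such neighbourhoods, and average the numbers $v_0$ with a partition of unity.
\end{proof}

\subsection{Convergence}

For $\Gamma\in\G$ put $\LL(\Gamma)=\E\int_0^\infty\Gamma_t\Lambda(J_t,\sigma_t)\,dL_t\in[0,\infty]$.

\begin{proposition}\label{conv}
{\rm(i)} For all strategies $a^\eps$ and all $\Gamma^\eps\to\Gamma$ in $\G$,
\[
\liminf_{\eps\to0}\eps^{-2/3}\E\int_0^\infty\Gamma^\eps dA^{a^\eps}\ge\LL(\Gamma).
\]
{\rm(ii)} Assume also {\rm[H4]}, and let $\eta>0$. From any initial mode there are strategies $a^\eps$ such that $\sup_{\Gamma\in\G}\E\int_0^\infty\Gamma\,dA^{a^\eps}=O(\eps^{2/3})$ and, whenever $\Gamma^\eps\to\Gamma$ in $\G$,
\[
\limsup_{\eps\to0}\eps^{-2/3}\E\int_0^\infty\Gamma^\eps dA^{a^\eps}\le\LL(\Gamma)+\eta.
\]
\end{proposition}

\begin{proof}
Fix $\gamma>0$ and $T$ with $\gamma\sqrt T\ge10$. Put $\xi^\delta_t=-\ell_t/\delta$, so that $(\xi^\delta_t,\sigma_t)\in\X$. For every $(t,\omega)$,
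\begin{equation}\label{point}
\xi^\delta_t\longrightarrow o_{J_t}\qquad\text{as }\delta\to0.
\end{equation}

\step{1}{One window.}
Consider a window $[\tau,\tau+T\delta^2)$, where $\tau$ is a stopping time. We compare it with the model having $(x,\sigma)=(\xi^\delta_\tau,\sigma_\tau)$ and $W_s=\delta^{-1}(B_{\tau+\delta^2s}-B_\tau)$. The three processes
\begin{equation}\label{blow}
\frac{R_{\tau+\delta^2s}-R_\tau}{\delta}-\sigma_\tau W_s,\qquad
\frac{L_{\tau+\delta^2s}-L_\tau}{\delta}-\hat L_s,\qquad
\frac{\Gamma_{\tau+\delta^2s}}{\Gamma_\tau}-1
\end{equation}
have suprema over $s\le T$ that tend to zero in conditional $L^2$. This limit, like the $o(1)$ terms below, is uniform in $\tau$, $\omega$ and $\Gamma\in\G$.

For the first and third processes this follows from [H3] and Doob's inequality. For the second, by \eqref{L}, it remains to show that $\int_0^T\E_\tau|\sigma_\tau^{\iota}-\sigma_\tau^{\hat\iota}|^2ds\to0$. Here $\iota$ and $\hat\iota$ are the true leader and the model leader at the rescaled time $s$. If they are $i\ne j$, then $|\Xi^i_s-\Xi^j_s|$ is at most twice the first error in \eqref{blow}. For any $\eta'>0$, pairs with $|\sigma^i_\tau-\sigma^j_\tau|<\eta'$ contribute at most $T\eta'^2$. For the other pairs, $\Xi^i_s-\Xi^j_s$ has a density bounded by $1/(\eta'\sqrt s)$, so their contribution tends to zero.

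For $\psi\in C(\X)$ define
\[
\Pi\psi(x,\sigma)=\E\int_0^T\psi(\Xi_s-\mathbf 1\max\Xi_s,\sigma)\,d\hat L_s.
\]
The integrand has a modulus of continuity in $s$ controlled by that of $W$, uniformly in $(x,\sigma)$. Approximating by Riemann sums and using \eqref{blow} and [H3], we get
\begin{equation}\label{kernel}
\E_\tau\int_\tau^{\tau+T\delta^2}\Gamma_t\,\psi(\xi^\delta_t,\sigma_t)\,dL_t=\delta\,\Gamma_\tau\big(\Pi\psi(\xi^\delta_\tau,\sigma_\tau)+o(1)\big).
\end{equation}
The same argument, applied to a convergent sequence of models, shows that $\Pi\psi\in C(\X)$.

The loss of any strategy in the open window, divided by $\delta^3$, differs from its loss in the model by at most $2T$ times the first error in \eqref{blow}. So for the strategy of Lemma \ref{approx},
\begin{equation}\label{up}
\E_\tau\int_{(\tau,\tau+T\delta^2)}\Gamma\,dA^a\le\delta^3\Gamma_\tau\big(\tilde v(\xi^\delta_\tau,\sigma_\tau)+6\bar g+o(1)\big).
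\end{equation}
For every strategy,
\begin{equation}\label{low}
\E_\tau\int_{(\tau,\tau+T\delta^2)}\Gamma\,dA^a\ge\delta^3\Gamma_\tau\big(\tilde v(\xi^\delta_\tau,\sigma_\tau)-2\bar g-o(1)\big).
\end{equation}
To see \eqref{low}, follow $a$ until $\Gamma/\Gamma_\tau$ falls to $1-\eta'$, and hold the mode $\iota_\tau$ afterwards. The modification occurs with probability $o(1)$, and the rescaled loss incurred after it is bounded in $L^2$. Given $\F_\tau$, the modified strategy is admissible in the model. So the left side of \eqref{low} is at least $(1-\eta')\delta^3\Gamma_\tau(v_T-o(1))$. Since $v_T$ is bounded, we may let $\eta'\to0$.

\step{2}{Counting the windows.}
Consider the closed random set
\[
D=\{t:\ |R^i_t-R^j_t|\le\delta\ \text{ and }\ |\sigma^i_t-\sigma^j_t|\ge\gamma\ \text{ for some }i,j\}.
\]
Let $\tau_0$ be its first point, and $\tau_{n+1}$ its first point in $[\tau_n+T\delta^2,\infty)$. The windows starting at the $\tau_n$ are disjoint and cover $D$. Define a measure on $\X$ by
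\[
\m_\delta(\psi)=\delta\,\E\sum_{n:\,\tau_n<\infty}\Gamma^\eps_{\tau_n}\psi(\xi^\delta_{\tau_n},\sigma_{\tau_n}).
\]
Let $L^{ij}$ be the local time of $R^i-R^j$ at zero. By Tanaka's formula, $\E\int_0^\infty\Gamma\,dL^{ij}\le C$ on $\G$. By the same formula and \eqref{blow}, for a pair that triggers the $n$-th window and for small $\delta$,
\[
\E_{\tau_n}\int_{\tau_n}^{\tau_n+T\delta^2}\Gamma\,dL^{ij}\ge\delta\,\Gamma_{\tau_n}\big(\gamma\sqrt{2T/\pi}-2-o(1)\big)\ge\tfrac12\delta\,\Gamma_{\tau_n}\gamma\sqrt T.
\]
Hence, with $C$ independent of $\gamma$, $T$ and the weights,
\begin{equation}\label{mass}
\m_\delta(\X)\le\frac{C}{\gamma\sqrt T}\qquad\text{for small }\delta.
\end{equation}
Every sequence $\delta\to0$ thus has a subsequence along which $\m_\delta$ converges weakly to some $\m$. It suffices to prove the bounds along such subsequences.

\step{3}{Only concurrent models contribute.}
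Define a finite measure on $\X$ by $\nu(\psi)=\E\int_0^\infty\Gamma_t\psi(o_{J_t},\sigma_t)\,dL_t$. Let $\nu_\gamma$ be its part coming from the times at which $|\sigma^i_t-\sigma^j_t|\ge\gamma$ for some $i,j\in J_t$. These times belong to $D$.

Sum \eqref{kernel} over the windows, with $\psi\ge0$, and use \eqref{point}. We may pass to the limit because $\sup_{t\le n}\Gamma^\eps_t$ and $L_n$ are bounded in every $L^p$, while $\E\int_n^\infty\Gamma^\eps dL\le Ce^{-\kappa n}$. We obtain
\begin{equation}\label{sand}
\nu_\gamma\le\m\Pi\le\nu .
\end{equation}
The measure $\nu$ is carried by the points $(o_J,\sigma)$. So for $\m$-a.e.\ $(x,\sigma)$, the local time $\hat L$ grows on $[0,T]$ only when \emph{all} the $\Xi^k$, $k\in J(x)$, coincide.

Fix such a point. If the $\sigma^k$, $k\in J(x)$, are all equal, then $v_T=l_T=0$. Otherwise $l_T>0$, so with positive probability the process $(\Xi^k-\Xi^l)_{k,l\in J(x)}$ hits zero at a positive time. This process is a nondegenerate Brownian motion in an affine space, whose dimension is that of the affine hull of the $\sigma^k$. Points are polar in dimension two or more. The affine space is therefore a line through zero, which means that $(x,\sigma)$ is concurrent.

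Regard $\Lambda$ as a function on $\X$ by $\Lambda(x,\sigma)=\Lambda(J(x),\sigma)$. Then $\Pi\Lambda=\Lambda\,l_T$, and Lemmas \ref{model} and \ref{approx} give $|\tilde v-\Pi\Lambda|\le5\bar g$, $\m$-a.e. By \eqref{mass} and \eqref{sand},
\begin{equation}\label{id}
\nu_\gamma(\Lambda)-\frac{C}{\gamma\sqrt T}\le\m(\tilde v)\le\LL(\Gamma)+\frac{C}{\gamma\sqrt T}.
\end{equation}

\step{4}{Conclusion.}
For (i), sum \eqref{low} over the windows. By \eqref{mass} and \eqref{id}, the lower limit is at least $\nu_\gamma(\Lambda)-C/(\gamma\sqrt T)$. Let $T\to\infty$ and then $\gamma\to0$. Since $\Lambda$ vanishes when all tied modes have the same volatility, $\nu_\gamma(\Lambda)\uparrow\LL(\Gamma)$.

For (ii), use the strategy of Lemma \ref{approx} in each window, and the tournament elsewhere. This strategy does not depend on the weight. Entering and leaving a window costs at most $2\eps\bar g$, and the initial switch at most $\eps\bar g$. Outside the windows $\mu^{ij}=\mu^{ij}_\gamma$, because $\mu^{ij}$ is carried by $\{|R^i-R^j|\le\delta\}$.

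The uniform bound now follows from \eqref{rel}, \eqref{tour}, \eqref{up} and \eqref{mass}. By \eqref{id}, the upper limit is at most
\[
\LL(\Gamma)+\frac{C}{\gamma\sqrt T}+C\limsup_{\eps\to0}\ \eps^{-2/3}\sum_{i<j}\sup_{\Gamma'\in\G}\E\int_0^\infty\Gamma'\,d\mu^{ij}_\gamma .
\]
Choose $\gamma$ small using \eqref{rel}, and then $T$ large.
\end{proof}

\section{The main result}

We return to system \eqref{rbsde}.

\begin{theorem}\label{main}
Assume {\rm[H1]--[H5]}, and let $Y^\eps$ be the solution of \eqref{rbsde}. Then $\LL(\bar\Gamma)<\infty$ and, for every $i\in\I$, we have $\|Y^{\eps,i}-\bar Y\|_\infty\le C\eps^{2/3}$ and
\[
\lim_{\eps\to0}\frac{\bar Y_0-Y^{\eps,i}_0}{\eps^{2/3}}=\LL(\bar\Gamma)=\E\int_0^\infty\bar\Gamma_t\,\Lambda(J_t,\sigma_t)\,dL_t .
\]
\end{theorem}

\begin{proof}
We drop the index $\eps$ from the solution.

\step{1}{Linearization.}
Put
\begin{align*}
\alpha^i&=\frac{F_i(t,\bar Y,Z^i)-F_i(t,Y^i,Z^i)}{\bar Y-Y^i},\\
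\beta^i&=\beta+\frac{F_i(t,\bar Y,\bar Z)-F_i(t,\bar Y,Z^i)-\beta\cdot(\bar Z-Z^i)}{|\bar Z-Z^i|^2}\,(\bar Z-Z^i),
\end{align*}
with the values $\alpha$ and $\beta$ when the denominators vanish. Then $|\alpha^i|\le u_1$ and $|\beta^i|\le3u_2$. For a strategy $a$, let $\Gamma^a\in\G$ be the weight with coefficients $(\alpha^a,\beta^a)$.

The constraint gives $|Y-Y^i\mathbf 1|_\infty\le\eps\bar g$. So by \eqref{Ya}, the difference $\Delta=\bar Y-Y^a$ satisfies
\[
d\Delta=\big((r-\alpha^a)\Delta-\beta^a\cdot(\bar Z-Z^a)+e\big)dt+(\bar Z-Z^a)\,dB-dA^a+d\tilde K,\qquad |e_t|\le u_1\bar g\eps.
\]
Apply It\^o's formula to $\Gamma^a\Delta$ and localize. Since $\Delta$ is bounded and $\E\Gamma^a_t\le e^{-\kappa t}$, we get for $a_{0-}=i$
\begin{equation}\label{rep}
\begin{aligned}
\bar Y_0-Y^i_0&\le\E\int_0^\infty\Gamma^a\,dA^a+C\eps&&\text{for every }a,\\
\bar Y_0-Y^i_0&\ge\E\int_0^\infty\Gamma^a\,dA^a-C\eps&&\text{for optimal }a.
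\end{aligned}
\end{equation}
The same inequalities hold conditionally from any time $t$. Using the tournament started at $t$, we find $-C\eps\le\bar Y_t-Y^i_t\le C\eps^{2/3}$.

\step{2}{Convergence of the weights.}
By \eqref{rbsde}, $\E K^i_n\le C_n(1+\E\int_0^n|Z^i|\,dt)$. It\^o's formula for $(\bar Y-Y^i)^2$ then gives
\[
\E\int_0^n|\bar Z-Z^i|^2dt\le C_n\eps^{2/3}\Big(1+\E\int_0^n|\bar Z-Z^i|\,dt\Big).
\]
So $Z^i\to\bar Z$ in $L^2$ on bounded intervals. By [H5], $(\alpha^i,\beta^i)\to(\alpha,\beta)$ locally in measure on $\{i\in J_t\}$.

Let $a^\eps$ be strategies with $\E\int_0^\infty\Gamma^{a^\eps}dA^{a^\eps}\to0$. On bounded intervals the weights are bounded below in probability, uniformly over $\G$. Hence $\ell^{a^\eps}\to0$ locally in measure, and so does the indicator of $\{a^\eps_t\notin J_t\}$. The bounded coefficients of $\Gamma^{a^\eps}$ therefore converge to $(\alpha,\beta)$, and $\Gamma^{a^\eps}\to\bar\Gamma$ in $\G$.

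\step{3}{The limit.}
By Step 1, Step 2 applies to optimal strategies. Proposition \ref{conv}(i) and \eqref{rep} show that the lower limit is at least $\LL(\bar\Gamma)$, which is therefore finite. Step 2 also applies to the strategies of Proposition \ref{conv}(ii), because their bound is uniform over $\G$. So the upper limit is at most $\LL(\bar\Gamma)+\eta$ for every $\eta>0$.
\end{proof}

\begin{corollary}\label{markov}
Assume {\rm[H2]}, and let $X$ be a possibly degenerate diffusion driven by $B$.
\begin{itemize}
\item[\rm(i)] Let $X$ have $C^3_b$ coefficients and let $\phi_i\in C^4_b$. Suppose that {\rm[H1]} holds and that $F_i(t,y,z)=\phi_i(X_t)+h(t,y,z)$, with $h$ of class $C^1$ in $(y,z)$. Then \eqref{law} holds. In particular it holds for problem \eqref{value} at every $r>0$.
\item[\rm(ii)] Let the coefficients of $X$ be Lipschitz and $C^3$, let $\phi_i\in C^4$, and let all these derivatives have polynomial growth. Then for $r$ large enough, the values \eqref{value} satisfy
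\[
v^\eps_i=v^0_i-\eps^{2/3}\,\E\int_0^\infty e^{-rt}\Lambda(J_t,\sigma_t)\,dL_t+o(\eps^{2/3}),
\]
with a finite coefficient.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $R^i=(\phi_i-\phi_1)(X)$, so [H3]--[H5] hold.

For (ii), put $V^\eps=v^0_i-v^\eps_i=\inf_a\E\int_0^\infty e^{-rt}dA^a$. Let $\theta_n$ be the exit time of $X$ from the ball of radius $2^n$. Cut off all the data smoothly outside this ball, and let $V^\eps_n$ be the corresponding loss. The truncated reward differences have $\mathcal C^4$ constants at most $C2^{pn}$, where $p$ depends only on the growth of the data. For $r$ large, $e^{-rt}(1+|X_t|^2)^{(p+1)/2}$ is a supermartingale, so $\E e^{-r\theta_n}\le C2^{-(p+1)n}$.

The true problem and the $n$-th one agree until $\theta_n$. After $\theta_n$, use the tournament in the $n$-th problem. In the true problem, use the tournament of the $(k+1)$-th problem on $[\theta_k,\theta_{k+1})$, for each $k\ge n$. Proposition \ref{relay} gives
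\[
|V^\eps-V^\eps_n|\le C\eps^{2/3}\sum_{k\ge n}2^{pk}\,\E e^{-r\theta_k}\le C2^{-n}\eps^{2/3}.
\]
By (i), $\eps^{-2/3}V^\eps_n$ has a limit, which is at most $C2^{pn}$ from every starting point. By the strong Markov property, this limit equals $\E\int_0^{\theta_n}e^{-rt}\Lambda\,dL+O(2^{-n})$. Let $\eps\to0$ and then $n\to\infty$.
\end{proof}

\begin{remark}\rm
Theorem \ref{main} also covers modes that act on the drift. Let $X$ be uniformly elliptic with smooth periodic coefficients. Let $F_i=h_i(X_t,y,z)$ with $h_i$ smooth and periodic in $x$, and assume [H1]. By elliptic regularity $\bar Y=\bar u(X)$, with $\bar u\in W^{3,p}$ on the torus for all $p<\infty$. Differentiating the equation for $\bar u$ shows that the generator of $X$ maps $\nabla\bar u$ to a bounded function. The It\^o--Krylov formula then gives [H3], with $R^i=\phi_i(X)$ and $\phi_i\in C^1$. If zero is a regular value of every $\phi_i-\phi_j$, $i\ne j$, then [H4] holds. Ties then have zero Lebesgue measure, so [H5] holds too.
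\end{remark}

Two thirds of the loss is paid as switching costs, and one third comes from running a mode that is not the best. For portfolio problems this kind of split goes back to the scaling argument of Rogers \cite{Ro}.

\begin{corollary}
Assume {\rm[H1]--[H4]}, with $f$ independent of $(y,z)$. If the strategies $a^\eps$ are optimal up to $o(\eps^{2/3})$, then $\eps^{1/3}\,\E\int_0^\infty e^{-rt}dG^{a^\eps}\to\frac23\LL(\bar\Gamma)$.
\end{corollary}

\begin{proof}
These quantities are bounded by Theorem \ref{main}. Let $q$ be a limit point. Apply Proposition \ref{conv}(i) to the same strategies with $\lambda\eps$ in place of $\eps$. This gives $\LL(\bar\Gamma)+(\lambda-1)q\ge\lambda^{2/3}\LL(\bar\Gamma)$ for all $\lambda>0$. Equality holds at $\lambda=1$, so the derivatives agree there.
\end{proof}

Finally, four derivatives are needed.

\begin{proposition}\label{sharp}
Let $m=2$, $d=1$ and $r>0$, and assume {\rm[H2]}. Take $f_1=0$ and $f_2=\phi(B_t)$, where $\phi(x)=e^{-4/x}\sin(e^{1/x})$ for $x>0$ and $\phi(x)=0$ for $x\le0$. Then $\phi\in C^{3,\alpha}_b$ for every $\alpha<1$, but $\eps^{-2/3}(\bar Y_0-Y^{\eps,i}_0)\to\infty$.
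\end{proposition}

\begin{proof}
On $(0,1]$ we have $|\phi^{(k)}(x)|\le Cx^{-2k}e^{-(4-k)/x}$ for $k\le4$, and all these derivatives are bounded on $[1,\infty)$. Interpolating between $k=3$ and $k=4$ gives the stated regularity. So [H1]--[H3] hold, and the lower bound in \eqref{rep} holds with $\Gamma^a_t=e^{-rt}$. By Proposition \ref{conv}(i), it suffices to show that $\E\int_0^\infty e^{-rt}\Lambda\,dL=\infty$.

The points $x_n=1/\log(\pi n)$ are simple zeros of $\phi$, with $|\phi'(x_n)|=x_n^{-2}(\pi n)^{-3}$. On $\{B=x_n\}$, $L$ grows as $\frac12|\phi'(x_n)|$ times the local time of $B$ at $x_n$. Hence, by \eqref{explicit},
\[
\E\int_0^\infty e^{-rt}\Lambda\,dL=\frac12\Big(\frac{3(g_{12}+g_{21})}{4}\Big)^{2/3}\sum_{n\ge1}|\phi'(x_n)|^{1/3}\,\frac{e^{-\sqrt{2r}\,x_n}}{\sqrt{2r}}=\infty.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJ} G. Barles, E. R. Jakobsen, Error bounds for monotone approximation schemes for Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Numer. Anal.} 43 (2005), 540--558.
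\bibitem{BH} P. Briand, Y. Hu, Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs, \emph{J. Funct. Anal.} 155 (1998), 455--494.
\bibitem{CRT} J. Cai, M. Rosenbaum, P. Tankov, Asymptotic lower bounds for optimal tracking: a linear programming approach, \emph{Ann. Appl. Probab.} 27 (2017), 2455--2514.
\bibitem{CEK} J.-F. Chassagneux, R. Elie, I. Kharroubi, A note on existence and uniqueness for solutions of multidimensional reflected BSDEs, \emph{Electron. Commun. Probab.} 16 (2011), 120--128.
\bibitem{D} A. Dixit, Analytical approximations in models of hysteresis, \emph{Rev. Econom. Stud.} 58 (1991), 141--151.
\bibitem{EFO} B. El Asri, I. Fakhouri, N. Ourkiya, Stochastic optimal switching and systems of variational inequalities with interconnected obstacles, arXiv:2112.10881.
\bibitem{EO} B. El Asri, N. Ourkiya, Infinite horizon multi-dimensional BSDE with oblique reflection and switching problem, arXiv preprint, February 2021.
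\bibitem{EF} L. C. Evans, A. Friedman, Optimal stochastic switching and the Dirichlet problem for the Bellman equation, \emph{Trans. Amer. Math. Soc.} 253 (1979), 365--389.
\bibitem{FP} C. Fefferman, D. H. Phong, On positivity of pseudo-differential operators, \emph{Proc. Nat. Acad. Sci. USA} 75 (1978), 4673--4674.
\bibitem{GG} M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12 (2013), 1001--1021.
\bibitem{HJ} S. Hamad\`ene, M. Jeanblanc, On the starting and stopping problem: application in reversible investments, \emph{Math. Oper. Res.} 32 (2007), 182--192.
\bibitem{HZ} S. Hamad\`ene, J. Zhang, Switching problem and related system of reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010), 403--426.
\bibitem{HT} Y. Hu, S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010), 89--121.
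\bibitem{LDPB} J. de Lataillade, C. Deremble, M. Potters, J.-P. Bouchaud, Optimal trading with linear costs, \emph{J. Investment Strategies} 1 (2012), 91--115.
\bibitem{Ro} L. C. G. Rogers, Why is the effect of proportional transaction costs $O(\delta^{2/3})$?, \emph{Contemp. Math.} 351 (2004), 303--308.
\bibitem{Roy} M. Royer, BSDEs with a random terminal time driven by a monotone generator and their links with PDEs, \emph{Stoch. Stoch. Rep.} 76 (2004), 281--307.
\bibitem{ST} H. M. Soner, N. Touzi, Homogenization and asymptotics for small transaction costs, \emph{SIAM J. Control Optim.} 51 (2013), 2893--2921.
\end{thebibliography}

\end{document}
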